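\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{How many rates are needed to compensate artists in music streaming platforms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero proved that no decomposable popularity index satisfies both equal individual impact of similar users and equal global impact of users. We determine how far the first axiom can be weakened, in the following sense. An index has $k$ rates if users who stream an artist equally often have at most $k$ different impacts on that artist. The original axiom is the case $k=1$. Among decomposable indices that give all users exactly the same global impact and give something to every streamed artist, the least number of rates for $n\geq 2$ artists is within $6$ of $\log_2\log_2 n$. For these indices, the impossibility thus survives any fixed number of rates once the catalogue is large enough, yet nine rates serve 172 million artists. If each artist must also receive a fraction $1/\lambda$ of her user-centric reward, with $8\leq\lambda\leq n$, the least number of rates is asymptotic to $\log_2 n/\log_2\lambda+\log_2\log_2\lambda$ as $\lambda$ grows.
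\end{abstract}

\newpage

\section{Introduction}

Streaming platforms charge a flat fee to their subscribers and pass most of the proceeds on to artists. Two demands are commonly made of this division. Artists want a price list: a listener who plays an artist ten times should be worth a known amount to her, whatever else he plays. Subscribers, who all pay the same, want to count the same. The \textit{pro-rata} method meets the first demand and the \textit{user-centric} method meets the second. Under the latter, the same ten streams may appear in a royalty statement at as many different rates as there are listeners.

A growing literature compares these methods and proposes others (e.g., Alaei et al., 2022; Gon\c{c}alves-Dosantos et al., 2024; Ghosh et al., 2025; Berganti\~{n}os and Moreno-Ternero, 2025a, 2025b, 2026). The two demands appear in it as the axioms of \textit{equal individual impact of similar users} and \textit{equal global impact of users}. Berganti\~{n}os and Moreno-Ternero (2025c) prove that these axioms are incompatible throughout the family of \textit{decomposable} indices, in which each user separately credits the artists he streamed. So one rate for each artist and number of streams is too few. Their theorem leaves open whether two rates, or a hundred, would do.

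This paper answers that question for decomposable indices that give something to every streamed artist. With $n$ artists, the least number of rates compatible with equal global impact of users is $\log_2\log_2 n$, up to an additive constant. The lower bound allows each artist to have her own rates, which may be arbitrary positive real numbers. The matching index uses one short list of unit fractions for everybody. By comparison, the Shapley index uses $n$ rates and the user-centric index uses infinitely many. Since our index pays very little to some artists, we also find the number of rates needed to guarantee each artist a fraction $1/\lambda$ of her user-centric reward. Our bounds on this number hold for $8\leq\lambda\leq n$, and their ratio tends to one as $\lambda$ grows.

Section 2 sets out the model and the axioms, and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 to the thresholds and caps adopted by Spotify and Deezer. Section 6 discusses their scope. Proofs are collected in the Appendix.

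\section{Streaming problems}

\subsection{Preliminaries}

The model is due to Berganti\~{n}os and Moreno-Ternero (2025a). We fix a set of artists $N=\{1,\dots,n\}$ with $n\geq 2$, and an infinite set of potential users. A \textbf{streaming problem} is a triple $(N,M,t)$. Here $M$ is a finite set of $m\geq 1$ users, and the nonnegative integer $t_{ij}$ counts the streams of artist $i$ by user $j$. Every user streams something and pays one unit.

The column $t_{.j}$ is the \textit{profile} of user $j$, and $L^j=\{i\in N:t_{ij}>0\}$ is his \textit{list}. We write $T_i=\sum_j t_{ij}$, and $t^{-j}$ for the matrix without column $j$. The indicator vector of $S\subseteq N$ is $1_S$. All logarithms are in base $2$.

\begin{example}\label{ex}
There are four artists (rows) and four users (columns), with
\[
t=\left(\begin{array}{cccc}
10&10&10&10\\
0&10&10&10\\
0&0&10&10\\
0&0&0&10
\end{array}\right).
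\]
\end{example}

\subsection{Indices}

An \textbf{index} $I$ assigns a nonzero vector $I(N,M,t)\in\mathbb{R}^N_+$ to each problem. The \textbf{reward} of artist $i$ is $R^I_i=mI_i/\sum_{i'}I_{i'}$. Rescaling an index does not affect rewards.

Following Berganti\~{n}os and Moreno-Ternero (2025c), an index is \textbf{decomposable} if it has the form
\[
I^d_i(N,M,t)=\sum_{j\in M}d(i,j,t_{.j}),
\]
where $d\geq 0$, and $d(i,j,x)=0$ when $x_i=0$. We call $d(i,j,x)$ the \textit{credit} that user $j$, with profile $x$, gives to artist $i$. The index is \textbf{aggregate invariant} if $\sum_i d(i,j,x)$ depends on neither $j$ nor $x$. In that case we scale this sum to $1$, so that index and reward coincide.

The \textbf{pro-rata} index has $d(i,j,x)=x_i$. The \textbf{user-centric} index has $d(i,j,x)=x_i/\sum_{i'}x_{i'}$. The \textbf{Shapley} index credits $1/|L^j|$ to each artist in $L^j$. The last two are aggregate invariant.

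In Example \ref{ex}, pro-rata credits artist 1 at a single rate, but the last user counts four times as much as the first. The other two indices make all users count the same, but they credit artist 1 at four rates: $1,\frac12,\frac13$ and $\frac14$. Dividing the third user's fee as $\frac12+\frac14+\frac14$ saves one rate. We ask how many can be saved in general.

\subsection{Axioms}

The first four axioms are those of Berganti\~{n}os and Moreno-Ternero (2025c). Every axiom is required at every problem $(N,M,t)$.

\textbf{Additivity.} If $M$ is partitioned into nonempty sets $M^1$ and $M^2$, with submatrices $t^1$ and $t^2$, then $I(N,M,t)=I(N,M^1,t^1)+I(N,M^2,t^2)$.

\textbf{Null artists.} If $T_i=0$, then $I_i(N,M,t)=0$.

\textbf{Equal global impact of users.} For distinct $j,j'\in M$,
\[
\sum_{i\in N}I_i(N,M\setminus\{j\},t^{-j})=\sum_{i\in N}I_i(N,M\setminus\{j'\},t^{-j'}).
\]

\textbf{Equal individual impact of similar users.} For $i\in N$ and distinct $j,j'\in M$ with $t_{ij}=t_{ij'}$,
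\begin{equation}\label{same}
I_i(N,M\setminus\{j\},t^{-j})=I_i(N,M\setminus\{j'\},t^{-j'}).
\end{equation}

We weaken the last axiom by allowing similar users to have up to $k$ different impacts, where $k$ is a positive integer.

\textbf{At most $k$ rates.} For each $i\in N$, any $k+1$ users in $M$ with the same number of streams of $i$ include two users $j\neq j'$ who satisfy (\ref{same}).

We then say that the index \textit{has $k$ rates}. The case $k=1$ is equal individual impact of similar users, and the axiom becomes weaker as $k$ grows. It lets the rates vary freely with the artist and with the number of streams.

The final axiom is the converse of null artists. All three indices above satisfy it.

\textbf{Positivity.} If $T_i>0$, then $I_i(N,M,t)>0$.

\section{Results}

We build on Theorems 1 and 3(a) of Berganti\~{n}os and Moreno-Ternero (2025c), which contain the following.

\begin{proposition}\label{known}
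$(a)$ The indices that satisfy additivity and null artists are the decomposable ones. Among them, those that satisfy equal global impact of users are the aggregate-invariant ones.

$(b)$ A decomposable index with one rate violates equal global impact of users.
\end{proposition}

Our main result locates the point at which statement $(b)$ stops being true for indices satisfying positivity.

\begin{theorem}\label{main}
Let $n\geq 2$.

$(a)$ If a decomposable index satisfies positivity and equal global impact of users, and has $k$ rates, then
\[
k>\log\log n-6.
\]

$(b)$ Some decomposable index satisfies positivity and equal global impact of users, and has $k$ rates, with
\[
k<\log\log n+6.
\]
If $n\leq 172{,}213{,}504$, one can take $k=9$.
\end{theorem}

By $(a)$, for every fixed $k$, the axioms of additivity, null artists, positivity, equal global impact of users and at most $k$ rates are incompatible on all sufficiently large catalogues. By $(b)$, the catalogue must be doubly exponential in $k$ for this to happen.

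The index in $(b)$ takes its rates from the sequence
\[
1,\ \tfrac12,\ \tfrac14,\ \tfrac18,\ \tfrac1{16},\ \tfrac1{112},\ \tfrac1{2128},\ \tfrac1{346864},\ \dots
\]
For instance, the fee of a user with 17 artists is divided as $5\cdot\frac18+5\cdot\frac1{16}+7\cdot\frac1{112}$. The first six, seven and eight rates handle all lists of up to $52$, $376$ and $26{,}620$ artists, respectively.

Statement $(a)$ is the harder one. If all artists had the same rates, each list would give a linear equation in $k$ unknowns, and lists of rapidly growing lengths would give too many equations. When each artist has her own rates there are $nk$ unknowns. The proof maps the rates to a torus, where nearby artists satisfy the same equations approximately. It then bounds the number of regions, over all scales, that can contain many artists.

The next result shows that the conclusion of $(a)$ depends on each axiom. It also shows that the saving in $(b)$ comes from breaking ties. An index is \textit{symmetric} if artists with identical rows of $t$ get the same value.

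\begin{proposition}\label{indep}
$(a)$ Any three of additivity, null artists, positivity and equal global impact of users are satisfied by an index with two rates.

$(b)$ The least number of rates of a symmetric decomposable index that satisfies equal global impact of users is $n$.
\end{proposition}

Positivity is met by arbitrarily small payments, so it is natural to ask for more. Given a benchmark index $J$ and $\lambda\geq 1$, we say that $I$ \textbf{guarantees a fraction $1/\lambda$ of $J$} if $R^I_i\geq R^J_i/\lambda$ for every artist at every problem.

\begin{theorem}\label{floor}
Let $8\leq\lambda\leq n$.

$(a)$ Suppose that a decomposable index with $k$ rates satisfies equal global impact of users and guarantees a fraction $1/\lambda$ of the user-centric index, or of the Shapley index. Then
\[
k>\frac{\log n}{\log(\lambda+1)}+\log\log\lambda-9.
\]

$(b)$ Let $J$ be any aggregate-invariant decomposable index. Some decomposable index satisfies positivity and equal global impact of users, guarantees a fraction $1/\lambda$ of $J$, and has $k$ rates, with
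\[
k<\frac{\log n}{\log\lfloor\lambda/4\rfloor}+\log\log\lambda+23.
\]
\end{theorem}

The ratio of the two bounds tends to $1$ as $\lambda\to\infty$, uniformly in $n\geq\lambda$. For fixed $\lambda\geq 8$, the number of rates needed to guarantee a fraction $1/\lambda$ of the user-centric index has order $\log n$, although there is no limit on how much users stream.

\section{Connections to the literature}

The closest result is Proposition \ref{known}$(b)$, which concerns $k=1$ and does not need positivity. We know of no earlier bound for $k\geq 2$. The known characterizations that use equal global impact of users select indices with many rates. Together with additivity and pairwise homogeneity, that axiom gives the user-centric index (Berganti\~{n}os and Moreno-Ternero, 2025a). Together with additivity, null artists and equal impact of artists, it gives the Shapley index (Berganti\~{n}os and Moreno-Ternero, 2025b, 2025c).

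Ghosh et al.\ (2025, Proposition 4.1) show that no fraud-proof rule keeps the ratio between different artists' average payments per stream bounded. Their result is about the size of rates, whereas ours are about their number. Measuring the complexity of a scheme by the length of its menu is an idea we borrow from auction theory (e.g., Hart and Nisan, 2019).

When all artists share their rates, Theorem \ref{main} asks how few positive numbers suffice to write $1$ as a sum of exactly $s$ of them, with repetitions, for every $s\leq n$. This is related to sets of lengths in numerical monoids. Geroldinger and Schmid (2018) realize every finite nonempty set of integers larger than one as such a set. Their summands must be irreducible, and their construction adds new ones for each length.

Several of our tools are classical. The list lengths in the lower bound come from Sylvester's sequence, which plays an extremal role for sums of unit fractions (Curtiss, 1922). The random dilation modulo one goes back to Erd\H{o}s (1965). Doubly exponential growth through repeated squaring is familiar from commutative semigroups (e.g., Mayr and Meyer, 1982). The rounding in Theorem \ref{floor}$(b)$ is that of prefix codes (Shannon, 1948; Huffman, 1952), and the non-additive index in Proposition \ref{indep} adapts consistent hashing (Karger et al., 1997).

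\section{Thresholds and caps in the music industry}

Berganti\~{n}os and Moreno-Ternero (2025c) discuss two recent reforms. Each suggests weakening one of our axioms.

\subsection{Spotify's threshold}

Spotify withholds royalties from tracks with fewer than 1000 streams. The decomposable counterpart proposed by those authors credits an artist only when the user's streams of her reach a threshold. Such an index satisfies positivity only above the threshold.

\subsection{Deezer's cap}

Deezer caps the streams of each user at 1000. If the cap is applied proportionally, all users above it have the same global impact, while lighter users have less.\footnote{Berganti\~{n}os and Moreno-Ternero (2025c) list the proportionally capped index among those satisfying equal individual impact of similar users. It does not satisfy that axiom: artist 1 is credited $900$ at the profile $(900,0)$ and $500$ at $(900,900)$.} The lower bound of Theorem \ref{main} survives both weakenings at once.

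\begin{proposition}\label{cap}
Let $I^d$ be a decomposable index with $k$ rates. Suppose that, for some positive integer $\tau$,
\begin{enumerate}
\item $d(i,j,x)>0$ whenever $x_i\geq\tau$, and
\item $\sum_i d(i,j,x)$ is the same for all $j$ and all $x$ with $\sum_i x_i\geq\tau$.
\end{enumerate}
Then $k>\log\log n-6$.
\end{proposition}

If the threshold and the cap differ, one takes $\tau$ to be the larger of the two.

\section{Discussion}

For decomposable indices that pay every streamed artist, we have measured the conflict between a short price list and equal impact of users up to an additive constant. No fixed number of rates removes the conflict for all catalogues. The growth is so slow, however, that for existing platforms the positive statements matter more. Nine rates suffice if artists only need to be paid something, and a logarithmic number suffices to secure one eighth of each user-centric reward.

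The doubly logarithmic bound relies on global impacts being exactly equal, as the axiom demands. Crediting $1$ to a user's favorite artist and $\varepsilon/n$ to the others on his list equalizes them within a factor $1+\varepsilon$, with only two rates. The argument for the first term in Theorem \ref{floor}$(a)$ does not rely on exactness: if global impacts lie in $[1,\rho]$, the intervals used in its proof just widen by a factor $\rho$. We have not optimized the additive constants.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}$(a)$ and Proposition \ref{cap}}

The axiom of at most $k$ rates compares different users, so a few exceptional users could use many rates. We first discard them.

\begin{lemma}\label{user}
Let $I^d$ be a decomposable index with $k$ rates, and let $\tau$ be a positive integer. There is a user $j$ such that, for each $i\in N$, the set
\[
V_i=\{d(i,j,\tau 1_S): i\in S\subseteq N\}
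\]
has at most $k$ elements.
\end{lemma}

\noindent\textit{Proof.}
Fix $i$. Consider collections of pairs $(j,S)$ with $i\in S$, in which the users are distinct and the values $d(i,j,\tau1_S)$ are distinct. Such a collection defines a problem in which every user streams $i$ exactly $\tau$ times. Removing a user lowers $I^d_i$ by his credit to $i$, so the collection has at most $k$ pairs.

Choose a maximal collection for each $i$, and a user $j$ who appears in none of them. By maximality, every value $d(i,j,\tau1_S)$ with $i\in S$ already occurs in the collection of $i$. \hfill$\Box$

\medskip

The core of the proof is the following combinatorial statement.

\begin{lemma}\label{menus}
Let $V_1,\dots,V_n$ be sets of at most $k$ positive real numbers. Suppose that for every nonempty $S\subseteq\{1,\dots,n\}$ one can choose an element of $V_i$ for each $i\in S$ so that the chosen elements add up to $1$. Then $n<2^{2^{k+6}}$.
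\end{lemma}

Under the hypotheses of Proposition \ref{cap}, scale the common sum to $1$. The sets of Lemma \ref{user} then satisfy the hypothesis of Lemma \ref{menus}, and the proposition follows. By Proposition \ref{known}$(a)$, Theorem \ref{main}$(a)$ is the case $\tau=1$. It remains to prove Lemma \ref{menus}.

Let $K=k+1$. Define $H_0=1$, $h_\ell=H_{\ell-1}+1$ and $H_\ell=h_1\cdots h_\ell$, so that $(h_\ell)=(2,3,7,43,\dots)$ is Sylvester's sequence. Since $2H_{\ell+1}\leq(2H_\ell)^2$, we have
\begin{equation}\label{H}
2H_\ell\leq 2^{2^\ell}.
\end{equation}
For a vector $b$, let $|b|$ be the sum of the absolute values of its coordinates. For $1\leq\ell\leq K$, let $B_\ell$ be the set of nonzero $b\in\mathbb{Z}^K$ that have $|b|\leq H_\ell$ and at least $\ell-1$ zero coordinates.

\begin{lemma}\label{linear}
For $1\leq\ell\leq K$, let $a^\ell=(c^\ell,-1)\in\mathbb{Z}^K$, where $c^\ell\in\mathbb{Z}^k$ is nonnegative and $|c^\ell|=H_{\ell-1}$. Then there are $g\in\{1,\dots,K\}$ and linearly independent vectors $b^1\in B_1,\dots,b^g\in B_g$ such that $b^g$ is nonnegative and each $b^\ell$ has the form
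\begin{equation}\label{form}
\sum_{p=1}^{\ell}\gamma_p a^p,\qquad \gamma_p\in\mathbb{Z},\quad |\gamma_p|\leq H_\ell/h_p.
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
Note that $|a^\ell|=h_\ell$. Let $E_\ell$ be the real span of $a^1,\dots,a^\ell$, with $E_0=\{0\}$. A nonzero vector of a subspace is \textit{elementary} if its support is minimal under inclusion among the nonzero vectors of that subspace. We use the following fact (Rockafellar, 1969): every nonzero vector $y$ of a subspace of $\mathbb{R}^K$ is a sum of elementary vectors whose nonzero coordinates have the same signs as the corresponding coordinates of $y$.

\smallskip
\textit{Step 1. If $a^1,\dots,a^\ell$ are independent, each elementary vector of $E_\ell$ is a positive multiple of a vector in $B_\ell$ of the form (\ref{form}).}

Let $A$ be the matrix with columns $a^1,\dots,a^\ell$, and let $y=A\xi$ be elementary. The rows of $A$ at which $y$ vanishes annihilate $\xi\neq0$, so their rank is at most $\ell-1$. If it were smaller, some nonzero vector of $E_\ell$ would vanish at those coordinates and at one more, contrary to minimality. Choose $\ell-1$ independent rows among them.

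For $1\leq r\leq K$, let $b_r$ be the determinant formed by the chosen rows followed by row $r$ of $A$. Expanding along the last row gives $b=A\gamma$, where $\gamma$ is a nonzero integer vector of cofactors. The vector $b$ vanishes at the $\ell-1$ chosen rows. Hence $\gamma$ is proportional to $\xi$, and $b$ to $y$.

The absolute values of the monomials in all the maximal minors of $A$ are distinct terms in the expansion of $\prod_{p\leq\ell}|a^p|=H_\ell$. Thus $|b|\leq H_\ell$. The same argument without column $p$ gives $|\gamma_p|\leq H_\ell/h_p$. Either $b$ or $-b$ is the required vector.

\smallskip
\textit{Step 2. If $\ell<K$, the vectors $a^1,\dots,a^\ell$ are independent, and $E_\ell$ contains no nonzero nonnegative vector, then $a^{\ell+1}\notin E_\ell$.}

Suppose otherwise. By Rockafellar's fact and Step 1, $a^{\ell+1}$ is a combination, with positive weights, of vectors in $B_\ell\cap E_\ell$ whose first $k$ coordinates are nonnegative. None of these vectors is nonnegative, so each has last coordinate at most $-1$. The last coordinate of $a^{\ell+1}$ is $-1$, so the weights add up to at most $1$. Then $h_{\ell+1}=|a^{\ell+1}|\leq H_\ell$, a contradiction.

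\smallskip
\textit{Step 3.} Let $g$ be the first $\ell$ for which $E_\ell$ contains a nonzero nonnegative vector. It exists, since otherwise Step 2 would give $E_K=\mathbb{R}^K$. By Step 2, the vectors $a^1,\dots,a^g$ are independent.

Elementary vectors span their subspace. So for each $\ell<g$ we can choose an elementary vector of $E_\ell$ outside $E_{\ell-1}$. By Rockafellar's fact, $E_g$ has a nonnegative elementary vector, and it lies outside $E_{g-1}$ by the choice of $g$. Rescale these $g$ vectors as in Step 1. \hfill$\Box$

\medskip

\noindent\textit{Proof of Lemma \ref{menus}.}
Put $w_\ell=(K-\ell+1)2^\ell$ for $1\leq\ell\leq K$. Then
\begin{equation}\label{w}
w_\ell\geq 2K,\qquad \sum_{\ell=1}^K w_\ell\leq 4\cdot2^K,\qquad (K-\ell+1)w_\ell\leq\tfrac94\cdot2^K.
\end{equation}
These inequalities follow, respectively, from $2^\ell\geq2\ell$, from $\sum_{r\geq1}r2^{-r}=2$, and from $r^22^{-r}\leq\frac98$ for positive integers $r$.

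A vector in $B_\ell$ is determined by its support and by at most $K-\ell+1$ nonzero entries. By (\ref{H}), $\#B_\ell\leq2^K(2H_\ell)^{K-\ell+1}\leq2^{K+w_\ell}$. Since $2H_\ell\leq2^{w_\ell}$ and $K2^K\leq2^{2K}\leq 2^{w_\ell}$, we obtain
\begin{equation}\label{count}
2KH_\ell\,\#B_\ell\leq2^{3w_\ell}.
\end{equation}

\smallskip
\textit{Step 1. Placing the artists on a torus.}
List $V_i$ as $v^i_1,\dots,v^i_k$, with repetitions if needed, and set $v^i=(v^i_1,\dots,v^i_k,1)$. Let $\|z\|$ be the distance from the real number $z$ to the nearest integer, and let $\delta_\ell=1/(8K\,\#B_\ell)$. Call artist $i$ \textit{good} for $\theta\in\mathbb{R}$ if
\[
\|\theta\, b\cdot v^i\|\geq\delta_\ell\quad\text{for all $\ell$ and all nonnegative $b\in B_\ell$.}
\]
For each such $b$ we have $b\cdot v^i>0$. The proportion of $\theta\in[0,\Theta]$ that violate the corresponding inequality therefore tends to $2\delta_\ell$ as $\Theta\to\infty$. Since $\sum_\ell2\delta_\ell\,\#B_\ell=\frac14$, for large $\Theta$ each artist is good on at least half of $[0,\Theta]$. By averaging, we can fix $\theta$ for which at least $n/2$ artists are good.

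Place artist $i$ at the point $\phi^i\in[0,1)^K$ obtained by reducing $\theta v^i$ modulo $1$. A \textit{cube} is any half-open dyadic cube in $[0,1)^K$, of side $\eta\in\{1,\frac12,\frac14,\dots\}$. It is \textit{crowded} if it contains at least $H_k$ good artists.

\smallskip
\textit{Step 2. Each crowded cube satisfies approximate equations.}
Let $Q$ be a crowded cube of side $\eta$, and let $i_0$ be a good artist in $Q$. For each $\ell\leq K$, take a set $S_\ell$ of $H_{\ell-1}\leq H_k$ artists in $Q$. By hypothesis, there are positions $r(i)\in\{1,\dots,k\}$ with $\sum_{i\in S_\ell}v^i_{r(i)}=1$. Let $c^\ell_r$ count the artists $i\in S_\ell$ with $r(i)=r$, and let $a^\ell=(c^\ell,-1)$.

The number $\sum_{i\in S_\ell}\phi^i_{r(i)}-\phi^{i_0}_K$ is an integer. For any $\phi\in Q$, each of its $h_\ell$ terms is within $\eta$ of the corresponding term of
\[
a^\ell\cdot\phi=\sum_{i\in S_\ell}\phi_{r(i)}-\phi_K.
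\]
Hence $\|a^\ell\cdot\phi\|\leq h_\ell\eta$. Lemma \ref{linear} now gives a tuple $(b^1,\dots,b^g)$, which we assign to $Q$ as its \textit{label}. By (\ref{form}),
\begin{equation}\label{approx}
\|b^\ell\cdot\phi\|\leq KH_\ell\eta\quad\text{for all $\phi\in Q$ and all $\ell\leq g$.}
\end{equation}

Since $b^g$ is nonnegative and $i_0$ is good, (\ref{approx}) at $\phi^{i_0}$ gives $\delta_g\leq KH_g\eta$. By (\ref{count}) and $4K\leq2^{w_g}$,
\begin{equation}\label{side}
1/\eta\leq8K^2H_g\,\#B_g\leq2^{4w_g}.
\end{equation}

\smallskip
\textit{Step 3. There are few crowded cubes.}
Fix a label $(b^1,\dots,b^g)$. If $\phi$ is uniform on $[0,1)^K$, then $(b^1\cdot\phi,\dots,b^g\cdot\phi)$ is uniform modulo $1$. Indeed, every nontrivial integer combination of the $b^\ell$ is a nonzero integer vector, so all nontrivial Fourier coefficients vanish.

For a given $\eta$, the points satisfying the inequalities in (\ref{approx}) thus have volume at most $\prod_{\ell\leq g}(2KH_\ell\eta)$. Cubes of side $\eta$ are disjoint and have volume $\eta^K$. So at most $\eta^{-(K-g)}\prod_{\ell\leq g}(2KH_\ell)$ of them carry this label.

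We sum over all labels of length $g$, using (\ref{w}), (\ref{count}) and (\ref{side}). The number of crowded cubes with given $g$ and $\eta$ is at most
\[
2^{4w_g(K-g)}\prod_{\ell\leq g}2^{3w_\ell}\leq2^{4w_g(K-g)+12\cdot2^K}.
\]
By (\ref{side}), at most $2^{4w_g}$ values of $\eta$ occur with a given $g$. By (\ref{w}), $4w_g(K-g+1)\leq9\cdot2^K$. The number of crowded cubes of all sides is therefore at most
\[
C=K\,2^{21\cdot2^K}.
\]

\smallskip
\textit{Step 4. There are few artists.}
If $[0,1)^K$ is not crowded, there are fewer than $H_k$ good artists. Otherwise, since only finitely many cubes are crowded, each good artist lies in a cube that is not crowded and is one of the $2^K$ children of a crowded cube. In both cases there are at most $2^KCH_k$ good artists. Using (\ref{H}) and $K2^K\leq2^{2^K}$, we conclude that
\[
n\leq2H_k\cdot K2^K\cdot2^{21\cdot2^K}\leq2^{2^k+22\cdot2^K}=2^{45\cdot2^k}<2^{2^{k+6}}.
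\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{main}$(b)$}

An \textit{$s$-split} is a list of $s$ positive numbers, its \textit{parts}, that add up to $1$.

\begin{lemma}\label{split}
For each integer $n\geq2$ there is a set $W$ of fewer than $\log\log n+6$ numbers such that, for every $s\in\{1,\dots,n\}$, some $s$-split has all its parts in $W$ and no part below $s^{-4}$. If $n\leq172{,}213{,}504$, nine numbers suffice.
\end{lemma}

\noindent\textit{Proof.}
Let $u_1,\dots,u_5$ be $1,\frac12,\frac14,\frac18,\frac1{16}$, and let $q_5=6$ and $n_5=16$. For $k\geq5$, define
\[
u_{k+1}=\frac{u_k}{q_k+1},\qquad q_{k+1}=\frac{q_k^2}{2},\qquad n_{k+1}=n_k+q_k^2.
\]
Then $q_k=2\cdot3^{2^{k-5}}$ and $n_k\geq q_k$. We claim that, for each $k\geq5$:
\begin{enumerate}
\item for every $s\leq n_k$ there is an $s$-split with parts in $\{u_1,\dots,u_k\}$;
\item if $n_k-q_k<s\leq n_k$, it can be chosen with at least $q_k$ parts equal to $u_k$.
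\end{enumerate}

Let $k=5$. The case $s=1$ is trivial. If $2^{e-1}<s\leq2^e$ with $1\leq e\leq4$, use $2s-2^e$ parts equal to $2^{-e}$ and $2^e-s$ parts equal to $2^{1-e}$. For $11\leq s\leq16$, at least six parts equal $\frac1{16}$.

Assume the claim for $k$, and let $n_k<s\leq n_{k+1}$. Write $s=s'+cq_k$, with $n_k-q_k<s'\leq n_k$ and $1\leq c\leq q_k$. Take an $s'$-split with at least $q_k$ parts equal to $u_k$, and cut $c$ of those parts into $q_k+1$ equal pieces each. The result is an $s$-split with $c(q_k+1)$ parts equal to $u_{k+1}$. If $s>n_{k+1}-q_{k+1}=n_k+q_k^2/2$, then $c>q_k/2$, and so $c(q_k+1)\geq q_{k+1}$. This proves the claim.

We next bound the size of the parts. For $2\leq s\leq16$ they exceed $1/(2s)\geq s^{-4}$. For longer lists, note that $1/u_k\leq q_{k+1}$ for all $k\geq5$. This follows by induction from $16\leq18$ and $q_k+1\leq q_{k+1}/2$. If $n_k<s\leq n_{k+1}$, the parts are then at least $u_{k+1}\geq1/q_{k+2}=8/q_k^4\geq s^{-4}$.

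Finally, $n_k\geq q_k>2^{2^{k-5}}$. So we may take $W=\{u_1,\dots,u_k\}$ with $k=\lceil\log\log n\rceil+5$. The recursion gives $n_6=52$, $n_7=376$, $n_8=26{,}620$ and $n_9=172{,}213{,}504$. \hfill$\Box$

\medskip

Fix one such $s$-split for each $s\leq n$. If a user streams $s$ artists, credit them with the parts of the $s$-split. Larger parts go to the artists with more streams, and ties are broken by name. The resulting decomposable index is aggregate invariant and satisfies positivity. All credits to streamed artists lie in $W$, so the index has $\#W$ rates. \hfill$\Box$

\subsection{Proof of Proposition \ref{indep}}

$(a)$ The pro-rata index has one rate and satisfies all the axioms except equal global impact of users. The index that gives $m/n$ to every artist has one rate and satisfies all except null artists. The decomposable index that credits $1$ to each user's most streamed artist, with ties broken by name, has the two rates $0$ and $1$. It satisfies all the axioms except positivity.

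To drop additivity, place the artists at equally spaced points on a circle of length $1$. For each artist $i$ with $T_i>0$, let $\sigma(i)$ be the next streamed artist clockwise, and let $I_i$ be $m$ times the length of the arc from $i$ to $\sigma(i)$. If $i$ is the only streamed artist, this arc is the whole circle. Set $I_i=0$ when $T_i=0$. Null artists and positivity hold. Equal global impact of users holds because the values add up to $m$.

Now take three users with the same number of streams of $i$. If $T_i=0$, then (\ref{same}) is trivial. Otherwise, $i$ is still streamed after any one of the three leaves. Her arc changes only if the user who leaves is the sole listener of $\sigma(i)$. This is true of at most one of the three, so the other two satisfy (\ref{same}).

$(b)$ Symmetry and aggregate invariance give $d(i,j,1_S)=1/|S|$ for all $i\in S$. The sets in Lemma \ref{user}, with $\tau=1$, then have $n$ elements, so $k\geq n$. The Shapley index is symmetric and has $n$ rates. \hfill$\Box$

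\subsection{Proof of Theorem \ref{floor}}

$(a)$ The guarantee implies positivity. Let $b=\lfloor\lambda\rfloor+1$. If $n<2b$, then $\log n/\log(\lambda+1)<2$, and the statement follows from Theorem \ref{main}$(a)$ and $n\geq\lambda$. Otherwise, let $E\geq1$ be the largest integer with $2b^E\leq n$. Then $E>\log n/\log b-2$.

Take $j$ and the sets $V_i$ from Lemma \ref{user}, with $\tau=1$. For each nonempty $S$, the credits $d(i,j,1_S)$ with $i\in S$ add up to $1$. By the guarantee at the problem whose only user is $j$, each of them is at least $1/(\lambda|S|)$.

Call a rate \textit{large} if it exceeds $b^{-2}$. If $|S|\leq b$, the credits above are at least $1/(\lambda b)$, so they are large. Lemma \ref{menus} therefore applies to the large rates of any $b$ artists. It shows that fewer than $b$ artists have at most $\log\log b-6$ large rates.

Next, let $2\leq e\leq E$. If $|S|=b^e$, the smallest credit to a member of $S$ lies in the interval $[b^{-e}/\lambda,\,b^{-e}]$. So fewer than $b^e$ artists lack a rate in this interval. These $E-1$ intervals contain no large rate, and they are disjoint because $b>\lambda$.

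In total, fewer than $\sum_{e=1}^Eb^e\leq2b^E\leq n$ artists are exceptions. For any other artist $i$,
\[
k\geq\#V_i>(E-1)+\log\log b-6>\frac{\log n}{\log(\lambda+1)}+\log\log\lambda-9.
\]

\medskip

$(b)$ Let $\mu=\lfloor\lambda/4\rfloor$ and $\nu=\lfloor(\lambda/2)^{1/4}\rfloor+1$. Since $\lambda\geq8$, we have $2\leq\nu\leq\mu$. Let $W$ be the set given by Lemma \ref{split} for $\lfloor\lambda\rfloor$.

Consider a user who streams $s$ artists, and let $p_i$ be the credits that $J$ gives them, which add up to $1$. We shall define positive credits that add up to $1$ and are at least $p_i/\lambda$. Summing over users then gives the guarantee.

If $s=1$, the credit is $1$. Otherwise, let $\beta=\mu$ if $s\geq\mu^3$, and $\beta=\nu$ if $s<\mu^3$. Let $r$ be the least positive integer with $s-r\equiv1\pmod{\beta-1}$. Then $r\leq\beta-1$ and $r\leq s-1$. One half of the fee goes to $r$ artists with the smallest $p_i$, and the other half goes to the remaining $s-r$.

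\smallskip
\textit{The first half.} Give the $r$ artists the halved parts of an $r$-split from Lemma \ref{split}. Each receives at least $r^{-4}/2$. If $\beta=\nu$, then $r^4\leq\lambda/2$, so this amount is at least $1/\lambda\geq p_i/\lambda$. If $\beta=\mu$, each of these artists has $p_i\leq1/(s-r+1)\leq2/\mu^3$. Hence $p_i/\lambda\leq\mu^{-4}/2\leq r^{-4}/2$.

\smallskip
\textit{The second half.} For each remaining artist, let $y_i$ be the largest power of $1/\beta$ that does not exceed $(p_i+1/s)/2$. Then $\sum_iy_i\leq1$ and
\begin{equation}\label{y}
y_i>\frac{p_i+1/s}{2\beta}.
\end{equation}
Suppose that $\sum_iy_i<1$, and let $u$ be the smallest $y_i$. The number $(1-\sum_iy_i)/u$ is a positive integer. Powers of $\beta$ are congruent to $1$ modulo $\beta-1$, so this integer is congruent to $1-(s-r)$, and hence to $0$. It is therefore at least $\beta-1$. We can thus raise one $y_i$ from $u$ to $\beta u$ while keeping the sum at most $1$.

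After finitely many such steps the sum equals $1$, and (\ref{y}) still holds. Credit artist $i$ with $y_i/2$, which exceeds $p_i/(4\beta)\geq p_i/\lambda$.

\smallskip
\textit{Counting the rates.} Lists with one artist use one rate. The first half uses fewer than $\log\log\lambda+6$. In the second half with $\beta=\mu$, inequality (\ref{y}) gives $y_i>1/(2\mu n)$, which leaves fewer than $\log n/\log\mu+3$ values. With $\beta=\nu$, we have $\nu^{12}>(\lambda/2)^3\geq8\mu^3$. So $y_i>1/(2\nu\mu^3)>\nu^{-13}$, which leaves at most $13$ values. The total is less than $\log n/\log\mu+\log\log\lambda+23$. \hfill$\Box$

\end{document}
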